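\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}

\title[Sharp Bounds for Tree and Forest Preconditioners]{Sharp Eigenvalue Bounds for Tree and Forest Preconditioners of Block Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The friction matrices of off-lattice cell-based models are block Laplacians, and they can be preconditioned with spanning trees. Consider a connected graph with $n$ vertices and positive definite $d\times d$ edge weights whose condition numbers sum to $K$. For each $1\le t\le n-1$, we prove that some spanning tree, depending on $t$, leaves at most $d(t-1)$ preconditioned eigenvalues above $K/t$. We also obtain a spanning forest which, with an explicit correction of rank at most $d(t-1)$, gives condition number at most $K/t$. The constant $1$ in these bounds is best possible for every $t$, whereas low-stretch trees give $O(K\log n/t)$. It follows that, for fixed $d$ and tolerance and in exact arithmetic, a suitable tree makes the conjugate gradient method converge in $O(K^{1/3})$ iterations, and we show that this order is optimal. The forest is found by minimizing a periodic energy over flows modulo one. A nearly optimal one can be computed in polynomial time when the weights lie in a polynomially bounded range.
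\end{abstract}

\maketitle

\section{Introduction}

An off-lattice model of a tissue determines the velocities of its cells from a balance between friction and the other forces. Each time step therefore calls for the solution of a sparse linear system. Its matrix is the block Laplacian of the contact graph, in which every edge carries a positive definite $3\times3$ friction matrix. Steinman and Buttensch\"on \cite{SB} precondition this system with a maximum spanning tree (MST), whose block Laplacian can be factored in linear time, and they report substantial savings in practice.

Their analysis extends the work of Vaidya \cite{Vaidya} and Bern et al.\ \cite{Bern} to matrix weights. Suppose that the graph $G$ has $n$ vertices, $m$ edges and maximum degree $\Delta$, and that every edge weight has condition number at most $\kappa$. Write $L_G$ for its block Laplacian. The two main bounds of \cite[Section~4]{SB} are
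\begin{equation}\label{eq:old}
 \lambda_{\max}(L_G,L_T)\le \kappa m(n-1)
 \qquad\text{and}\qquad
 \lambda_{\max}(L_G,L_{T'})\le \frac{2\kappa\Delta^3n^2}{t^2}.
\end{equation}
Here $T$ is an MST, and $T'$ is obtained by cutting $T$ into $t$ subtrees and joining each adjacent pair of subtrees by an edge.

The speed of the conjugate gradient method depends on more than the largest eigenvalue, since each outlier costs at most one iteration in exact arithmetic. Our goal is to determine, for each $t$, how small a spanning tree can make the rest of the spectrum when $d(t-1)$ outliers are allowed, where $d$ is the order of the blocks.

\subsection{Support Graph Preconditioners}

The order $mn$ in \eqref{eq:old} cannot be improved for arbitrary MSTs. In the complete graph with unit weights, a Hamiltonian path is an MST, and it has $\lambda_{\max}\ge n^3/\pi^2$. Better bounds require other trees.

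For scalar weights, Boman and Hendrickson \cite{BH} bounded $\lambda_{\max}$ by the total stretch of the tree, a quantity introduced by Alon, Karp, Peleg and West \cite{AKPW}. Spielman and Woo \cite{SW} observed that the total stretch is the trace of the preconditioned matrix, so the $t$-th largest eigenvalue is at most the stretch divided by $t$. Abraham and Neiman \cite{AN} achieved stretch $O(m\log n\log\log n)$, and Hajiaghayi \cite{Haj} recently reached $O(m\log n)$.

These results carry over to block Laplacians. Let $K\le\kappa m$ be the sum of the condition numbers of the edge weights. Apply the weighted theorem of \cite{Haj}, with the reciprocal of the least eigenvalue of each weight as its length and the greatest eigenvalue as its demand. The argument of \cite{SW} then gives a tree whose eigenvalues, in decreasing order, satisfy
\begin{equation}\label{eq:stretch}
 \lambda_{d(t-1)+1}(L_G,L_T)=O\Big(\frac{K\log n}{t}\Big).
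\end{equation}
This is the best bound for general $t$ that we have found in the literature. Stretch $\Omega(m\log n)$ is sometimes unavoidable \cite{AKPW}, so a better estimate of the trace cannot remove the logarithm.

We remove it by a different argument and obtain the exact constant. For connected $G$ and each $1\le t\le n-1$, Theorem~\ref{thm:main} provides a spanning forest $F$ with at most $t$ components such that every spanning tree $T\supseteq F$ satisfies
\[
 \lambda_{d(t-1)+1}(L_G,L_T)\le \frac Kt .
\]
For scalar weights this reads $\lambda_t\le m/t$. The theorem has two further consequences.
\begin{itemize}
\item Adding an explicit matrix of rank at most $d(t-1)$ to $L_F$ gives a preconditioner with condition number at most $K/t\le\kappa\Delta n/(2t)$. This is smaller than the second bound in \eqref{eq:old} by a factor of at least $4\Delta^2n/t$. The added matrix is a coarse correction and not a set of edges.
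\item With a suitable tree and exact arithmetic, the conjugate gradient method reaches relative error $\epsilon$ in at most $\frac32\big(dK\ln^2(2/\epsilon)\big)^{1/3}+1$ iterations. The bound from \eqref{eq:stretch} is larger by a factor of order $(\log n)^{1/3}$.
\end{itemize}
Contact graphs of cells show that $K/t$ is attained for every $t$, and that the iteration count has the right order for $d=3$. Unlike the tree in \eqref{eq:stretch}, our tree depends on $t$.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:forest} constructs the forest and gives an algorithm for finding it. Section~\ref{sec:bounds} proves the eigenvalue and iteration bounds, and Section~\ref{sec:lower} gives the matching examples. Section~\ref{sec:discussion} discusses related work and limitations. Appendix~\ref{app:solve} explains how to apply the corrected forest preconditioner.

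\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E,w)$ is a connected graph with $n\ge2$ vertices and $m$ edges. Each edge has a symmetric positive definite weight $w_e\in\R^{d\times d}$. Each vertex has a positive semidefinite self-loop weight $w_v$, which represents friction with the substrate. Self-loops do not belong to $E$ and do not count toward degrees. We put
\[
 \alpha_e=\lambda_{\min}(w_e),\qquad \beta_e=\lambda_{\max}(w_e),\qquad
 \kappa_e=\frac{\beta_e}{\alpha_e},\qquad K=\sum_{e\in E}\kappa_e .
\]
Note that $K\ge m\ge n-1$.

Orient each edge $e$ arbitrarily, from a tail $e^-$ to a head $e^+$. For $x\in(\R^d)^V$, write $\nabla_ex=x_{e^+}-x_{e^-}$.

\begin{definition}[Block Laplacian]
For $A\subseteq E$, let $Q_A$ be the symmetric matrix with
\[
 x^TQ_Ax=\sum_{e\in A}(\nabla_ex)^Tw_e\nabla_ex .
\]
The block Laplacian of $A$ is $L_A=Q_A+\diag(w_v)$, and $L_G=L_E$.
\end{definition}

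As in \cite{SB}, a subgraph thus keeps its original weights and all self-loops. We identify subgraphs with edge sets, and we count isolated vertices among their components.

We write $\preceq$ for the Loewner order. If $T$ is a spanning tree, then $L_T\preceq L_G$ and the two matrices have the same kernel. Let $\lambda_1(L_G,L_T)\ge\lambda_2(L_G,L_T)\ge\cdots$ be the generalized eigenvalues on the orthogonal complement of this kernel. There are at least $d(n-1)$ of them, and all are at least $1$. By the Courant--Fischer theorem, if $x^TL_Gx\le\Lambda x^TL_Tx$ on a subspace of codimension at most $q$, then at most $q$ of them exceed $\Lambda$.

A \emph{circulation} is an assignment of scalars or vectors $\delta_e$ to the edges such that $\sum_{e^+=v}\delta_e=\sum_{e^-=v}\delta_e$ at every vertex $v$. Summation by parts shows that an $\R^d$-valued circulation satisfies
\begin{equation}\label{eq:orth}
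 \sum_{e\in E}\delta_e^T\nabla_ex=0\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{lem:extend}
Let $F$ be a forest, and let a flow be given on $E\setminus F$. If its net inflow to each component of $F$ is zero, then it extends to a circulation on $E$.
\end{lemma}

\begin{proof}
Root each component. Working from the leaves, choose the flow on the parent edge of each non-root vertex so as to balance that vertex. The hypothesis then balances the root.
\end{proof}

We use one external result, the convergence estimate of Axelsson and Lindskog \cite{AL}, in the form given in \cite[Theorem~2.5]{SW}. All statements about the conjugate gradient method assume exact arithmetic, a consistent system and a zero initial guess. Errors are measured in the energy norm of the system matrix.

\begin{lemma}\label{lem:AL}
Let $A$ and $B$ be positive semidefinite with the same kernel. Suppose that at most $q$ generalized eigenvalues of $(A,B)$ exceed $\Lambda$, and that the others lie in $[1,\Lambda]$. Then the conjugate gradient method for $A$, preconditioned by $B$, reaches relative error $\epsilon\in(0,1)$ within $q+\lceil\frac12\sqrt\Lambda\,\ln(2/\epsilon)\rceil$ iterations.
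\end{lemma}

\section{Forest Preconditioners}\label{sec:forest}

We look for a large forest that cannot carry much of any circulation by itself.

\begin{definition}\label{def:support}
Let $\Lambda\ge1$. A set $F\subseteq E$ is \emph{$\Lambda$-supporting} if every scalar circulation $\delta$ satisfies
\begin{equation}\label{eq:support}
 \sum_{e\in F}\frac{\delta_e^2}{\alpha_e}\le(\Lambda-1)\sum_{e\notin F}\frac{\delta_e^2}{\beta_e}.
\end{equation}
\end{definition}

Such a set is a forest, because a unit flow around a cycle in $F$ would violate \eqref{eq:support}. The empty set always qualifies, so the difficulty is to keep the number of components small. We obtain the component count from an integrality condition, and \eqref{eq:support} from a second-order optimality condition.

\subsection{Flows Modulo One}

Fix a positive integer $t$ and a number $\Lambda>1$ such that the \emph{masses}
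\begin{equation}\label{eq:mass}
 \mu_e=\min\{\kappa_e/\Lambda,\,1\}\qquad\text{satisfy}\qquad\sum_{e\in E}\mu_e<t .
\end{equation}
Let $\eta=(t-\sum_e\mu_e)/(4m)>0$. Given $y\in\R^E$, think of edge $e$ as passing $y_e$ of its mass to its head and $\mu_e-y_e$ to its tail. Either share may be negative. The \emph{load} of a vertex is
\[
 b_v(y)=2\eta\deg(v)+\sum_{e^+=v}y_e+\sum_{e^-=v}(\mu_e-y_e).
\]
By the choice of $\eta$, the loads sum to $t$ for every $y$.

We call $y$ \emph{admissible} if every load is an integer. Admissibility is preserved by adding a vector of $\Z^E$ or a real circulation. Admissible vectors exist. Indeed, take a rooted spanning tree, set $y=0$ off the tree, and choose $y$ on the tree from the leaves inward so that every non-root load is zero. The root then has load $t$.

Each $y$ splits the edges into
\[
 Z(y)=\{e: y_e\in[-\eta,\mu_e+\eta]+\Z\}\qquad\text{and}\qquad F(y)=E\setminus Z(y).
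\]

\begin{lemma}\label{lem:count}
If $y$ is admissible, then $F(y)$ has at most $t$ components.
\end{lemma}

\begin{proof}
Integer shifts change neither $F(y)$ nor admissibility, so assume that $y_e\in[-\eta,\mu_e+\eta]$ for all $e\in Z(y)$. Let $U$ be the vertex set of a component. An edge with both ends in $U$ contributes $\mu_e>0$ to the total load of $U$. An edge with exactly one end in $U$ belongs to $Z(y)$, so it contributes at least $-\eta$. Therefore
\[
 \sum_{v\in U}b_v(y)\ge(2\eta-\eta)\sum_{v\in U}\deg(v)>0 .
\]
The total load of each component is thus a positive integer, and these integers sum to $t$.
\end{proof}

\subsection{A Periodic Energy}

For $0<\mu\le1$, let $\psi_\mu$ be the function of period one given by
\[
 \psi_\mu(s)=
 \begin{cases}
  \dfrac{1-\mu}{2\mu}\Big(s-\dfrac\mu2\Big)^2, & 0\le s\le\mu,\\[3mm]
  \dfrac{1-\mu}{8}-\dfrac12\Big(s-\dfrac{1+\mu}2\Big)^2, & \mu\le s\le1 .
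 \end{cases}
\]
At $s=\mu$, both pieces have value $\mu(1-\mu)/8$ and slope $(1-\mu)/2$. At $s=0$ and $s=1$, the value is $\mu(1-\mu)/8$ and the slope is $-(1-\mu)/2$. Hence $\psi_\mu$ is continuously differentiable, and $0\le\psi_\mu\le1/8$. Its second derivative is $1/\mu-1\ge0$ on $(0,\mu)$ and $-1$ on $(\mu,1)$. Define the \emph{energy}
\[
 \Phi(y)=\sum_{e\in E}\frac{\psi_{\mu_e}(y_e)}{\alpha_e}.
\]

\begin{lemma}\label{lem:descent}
If $y,\delta\in\R^E$ and $|\delta_e|\le\eta$ for all $e$, then
\[
 \Phi(y+\delta)+\Phi(y-\delta)-2\Phi(y)\le
 (\Lambda-1)\sum_{e\in Z(y)}\frac{\delta_e^2}{\beta_e}-\sum_{e\in F(y)}\frac{\delta_e^2}{\alpha_e}.
\]
\end{lemma}

\begin{proof}
We treat each edge separately. If $e\in F(y)$, then $y_e\in(\mu_e+\eta,1-\eta)+\Z$. The points $y_e$ and $y_e\pm\delta_e$ then lie on a single concave piece of $\psi_{\mu_e}$, and $e$ contributes exactly $-\delta_e^2/\alpha_e$ to the left side.

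If $e\in Z(y)$, we use that $\psi_{\mu_e}'$ is Lipschitz and that $\psi_{\mu_e}''\le1/\mu_e-1$ almost everywhere. The contribution of $e$ is at most
\[
 \Big(\frac1{\mu_e}-1\Big)\frac{\delta_e^2}{\alpha_e}
 =\max\{\Lambda-\kappa_e,0\}\,\frac{\delta_e^2}{\beta_e}
 \le(\Lambda-1)\frac{\delta_e^2}{\beta_e}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exist}
Under \eqref{eq:mass}, there is a $\Lambda$-supporting forest with at most $t$ components. The same conclusion holds for $\Lambda=K/t$ when $1\le t\le n-1$.
\end{lemma}

\begin{proof}
The admissible vectors in $[0,1]^E$ form a nonempty compact set. By periodicity, $\Phi$ attains its minimum over all admissible vectors at some $y$. Let $\delta$ be a scalar circulation, scaled so that all $|\delta_e|\le\eta$. Both $y+\delta$ and $y-\delta$ are admissible, so the left side in Lemma~\ref{lem:descent} is nonnegative. This is \eqref{eq:support} for $F(y)$, and Lemma~\ref{lem:count} bounds the number of components.

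Now let $t\le n-1$. Then $K/t\ge1$, and every $\Lambda>K/t$ satisfies \eqref{eq:mass}. Let $\Lambda$ decrease to $K/t$ along a sequence. Since $G$ has finitely many forests, one of them occurs infinitely often, and \eqref{eq:support} passes to the limit for that forest.
\end{proof}

\subsection{Constructing the Forest}

The proof does not need a global minimum, so it leads to a descent method. Let $\alpha_{\min}=\min_e\alpha_e$, $\beta_{\max}=\max_e\beta_e$ and $W=\beta_{\max}/\alpha_{\min}$.

\begin{theorem}\label{thm:alg}
Let $1\le t\le n-1$ and $0<\xi\le1$. Given the numbers $\alpha_e$ and $\beta_e$, a $(1+\xi)^2K/t$-supporting forest with at most $t$ components can be found in at most $48Wm^3/(t^2\xi^4)$ descent steps. The initialization, each step and the final test take $O(m^3)$ real arithmetic operations each.
\end{theorem}

\begin{proof}
Take $\Lambda=(1+\xi)K/t$. Then $\Lambda-1\ge\xi$ and $\sum_e\mu_e\le t/(1+\xi)$, so $\eta\ge t\xi/(8m)$. Start from the admissible vector constructed above. At the current vector $y$, consider the quadratic forms
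\[
 X(\delta)=\sum_{e\in F(y)}\frac{\delta_e^2}{\alpha_e},\qquad
 Y(\delta)=(\Lambda-1)\sum_{e\in Z(y)}\frac{\delta_e^2}{\beta_e}
\]
on the space of scalar circulations. Symmetric Gaussian elimination in a cycle basis takes $O(m^3)$ operations. It either certifies that $X\le(1+\xi)Y$, or returns a circulation with $X(\delta)>(1+\xi)Y(\delta)$.

In the first case we output $F(y)$. It has at most $t$ components by Lemma~\ref{lem:count}, and it has the stated support because $1+(1+\xi)(\Lambda-1)\le(1+\xi)\Lambda$.

In the second case, scale $\delta$ so that $\max_e|\delta_e|=\eta$, and move to whichever of $y\pm\delta$ has the lower energy. By Lemma~\ref{lem:descent}, the energy falls by at least
\[
 \frac{X(\delta)-Y(\delta)}2\ge\frac{\xi}{2(2+\xi)}\big(X(\delta)+Y(\delta)\big)\ge\frac\xi6\cdot\frac{\xi\eta^2}{\beta_{\max}}.
\]
Since $0\le\Phi\le m/(8\alpha_{\min})$, there are at most $3mW/(4\xi^2\eta^2)\le48Wm^3/(t^2\xi^4)$ steps.
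\end{proof}

\section{Block-Structured Support Bounds}\label{sec:bounds}

We now turn the scalar inequality \eqref{eq:support} into bounds for $L_G$. Let $F$ be a forest with components $U_1,\dots,U_s$, and let $Z=E\setminus F$. The first step restores the matrix weights.

\begin{lemma}\label{lem:block}
If $F$ is $\Lambda$-supporting, then every $\R^d$-valued circulation satisfies
\[
 \sum_{e\in F}\delta_e^Tw_e^{-1}\delta_e\le(\Lambda-1)\sum_{e\in Z}\delta_e^Tw_e^{-1}\delta_e .
\]
\end{lemma}

\begin{proof}
Each coordinate of $\delta$ is a scalar circulation. Sum \eqref{eq:support} over the coordinates, and use $\beta_e^{-1}I\preceq w_e^{-1}\preceq\alpha_e^{-1}I$.
\end{proof}

Next we account for the relative motion of the components, using piecewise constant vectors as in the deflation method of Nicolaides \cite{Nic}. Let $P$ map $(z_1,\dots,z_{s-1})\in(\R^d)^{s-1}$ to the vector that equals $z_i$ on $U_i$ for $i<s$ and vanishes on $U_s$. Put
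\begin{equation}\label{eq:C}
 N=Q_ZP,\qquad A_c=P^TQ_ZP,\qquad C=NA_c^{-1}N^T,
\end{equation}
with $C=0$ if $s=1$. Since $Q_FP=0$ and $G$ is connected, $A_c$ is positive definite. Thus $C$ is positive semidefinite and has rank at most $d(s-1)$.

\begin{lemma}\label{lem:coarse}
If $F$ is $\Lambda$-supporting, then $C\preceq Q_Z\preceq C+(\Lambda-1)Q_F$.
\end{lemma}

\begin{proof}
Given $x$, let $u=x-PA_c^{-1}N^Tx$, or $u=x$ if $s=1$. Direct calculation gives
\[
 P^TQ_Zu=0,\qquad \sigma:=u^TQ_Zu=x^T(Q_Z-C)x .
\]
As $\sigma\ge0$, the first inequality follows.

For the second, define $\delta_e=w_e\nabla_eu$ on $Z$. The net inflow of this flow at a vertex $v$ is $(Q_Zu)_v$. The equation $P^TQ_Zu=0$ says that the net inflow to $U_i$ vanishes for $i<s$. It also vanishes for $i=s$, because the net inflows sum to zero. By Lemma~\ref{lem:extend}, $\delta$ extends to a circulation.

We have $\sum_{e\in Z}\delta_e^Tw_e^{-1}\delta_e=\sigma$, and $\nabla_eu=\nabla_ex$ for $e\in F$. Applying \eqref{eq:orth}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:block} in turn,
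\begin{align*}
 \sigma=\sum_{e\in Z}\delta_e^T\nabla_eu=-\sum_{e\in F}\delta_e^T\nabla_ex
 &\le\Big(\sum_{e\in F}\delta_e^Tw_e^{-1}\delta_e\Big)^{1/2}(x^TQ_Fx)^{1/2}\\
 &\le\big((\Lambda-1)\sigma\big)^{1/2}(x^TQ_Fx)^{1/2}.
\end{align*}
Hence $\sigma\le(\Lambda-1)x^TQ_Fx$.
\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a connected matrix-weighted graph with positive definite $d\times d$ edge weights, and let $K$ be the sum of their condition numbers. For every integer $1\le t\le n-1$, there is a spanning forest $F$ with at most $t$ components and the following properties.
\begin{enumerate}
\item[(a)] Every spanning tree $T\supseteq F$ satisfies
\[
 \lambda_{d(t-1)+1}(L_G,L_T)\le\frac Kt .
\]
\item[(b)] The matrix $C$ in \eqref{eq:C} has rank at most $d(t-1)$, and $H=L_F+C$ satisfies
\[
 H\preceq L_G\preceq\frac Kt\,H .
\]
\end{enumerate}
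The statement remains true if $K/t$ is replaced by any $\Lambda>1$ with $\sum_e\min\{\kappa_e/\Lambda,1\}<t$. The forest of Theorem~\ref{thm:alg} satisfies (a) and (b) with $(1+\xi)^2K/t$ in place of $K/t$.
\end{theorem}

\begin{proof}
Let $\Lambda$ denote the bound in question. Lemma~\ref{lem:exist} or Theorem~\ref{thm:alg} supplies a $\Lambda$-supporting forest $F$ with at most $t$ components. Since $L_G=L_F+Q_Z$ and $Q_F\preceq L_F$, Lemma~\ref{lem:coarse} yields
\[
 L_F+C\preceq L_G\preceq\Lambda L_F+C\preceq\Lambda(L_F+C).
\]
This proves (b). If $T\supseteq F$ and $Cx=0$, then $x^TL_Gx\le\Lambda x^TL_Fx\le\Lambda x^TL_Tx$. The kernel of $C$ has codimension at most $d(t-1)$, which proves (a).
\end{proof}

The version with truncated masses is useful when a few contacts are nearly singular. However large its condition number, an edge adds at most $1$ to the sum that determines $t$. In \eqref{eq:old}, a single such edge inflates the whole bound.

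Balancing the number of outliers against the size of the remaining eigenvalues, as in \cite{SW}, gives an iteration count.

\begin{cor}\label{cor:cg}
For every $0<\epsilon<1$, the graph $G$ has a spanning tree $T$ such that the conjugate gradient method for $L_G$, preconditioned by $L_T$, reaches relative error $\epsilon$ for every consistent right-hand side within
\[
 \tfrac32\big(dK\ln^2(2/\epsilon)\big)^{1/3}+1
\]
iterations.
\end{cor}

\begin{proof}
Let $\ell=\ln(2/\epsilon)$, $\tau=(K\ell^2/d^2)^{1/3}$ and $t=\lceil\tau\rceil$. The claimed bound is $\frac32d\tau+1$. If $t\le n-1$, take a tree from Theorem~\ref{thm:main}(a). Then $d(t-1)\le d\tau$ and $\ell\sqrt{K/t}\le d\tau$, so Lemma~\ref{lem:AL} applies.

If $t\ge n$, take any spanning tree. The matrix $L_G-L_T$ has rank at most $d(n-1)\le d\tau$. There are thus at most $d\tau+1$ distinct generalized eigenvalues, and the method terminates within that many iterations.
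\end{proof}

\section{Worst-Case Cell Configurations}\label{sec:lower}

The bounds above are sharp already for contact graphs of cells in $\R^3$. In the model of \cite{SB}, a contact of unit area in the unit direction $u$ has weight
\[
 \gamma_\parallel uu^T+\gamma_\perp(I-uu^T),
\]
where $\gamma_\parallel,\gamma_\perp>0$ are friction coefficients. Its condition number is $\max\{\rho,1/\rho\}$, with $\rho=\gamma_\parallel/\gamma_\perp$.

Given positive integers $s_1,s_2,\dots,s_r$, let $o_0=0$ and $o_i=s_1+\dots+s_i$. Place cells at the integer points on the boundaries of the squares $[o_{i-1},o_i]^2\times\{0\}$, and let cells at distance one be in contact with unit area. The contact graph is a chain of $r$ \emph{rings}. Ring $i$ is a cycle with $4s_i$ edges, and consecutive rings share one corner. We give ring $i$ the friction ratio $\rho_i$ and set the substrate friction to zero. Adding small self-loops $\gamma I$ perturbs the eigenvalues below continuously.

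\begin{lemma}\label{lem:rings}
For every spanning tree $T$ of a chain of rings, the generalized eigenvalues of $(L_G,L_T)$ other than $1$ are
\[
 2s_i(1+\rho_i),\qquad 2s_i(1+1/\rho_i),\qquad 4s_i\qquad(1\le i\le r).
\]
\end{lemma}

\begin{proof}
The tree omits one edge from each ring. Orient the rings cyclically, and use the differences $\nabla_fx$ for $f\in T$ as coordinates modulo constant vectors. All weights are diagonal, so both quadratic forms split over the rings and over the three Cartesian directions.

Fix a ring with omitted edge $e$, and fix a direction. Let $a_f$ and $g_f$ be the corresponding entries of $w_f$ and $\nabla_fx$. The tree has the form $\sum_{f\ne e}a_fg_f^2$, and the graph adds $a_e(\sum_{f\ne e}g_f)^2$. This term has rank one, so the only eigenvalue other than $1$ is
\[
 1+a_e\sum_{f\ne e}\frac1{a_f}=a_e\sum_f\frac1{a_f}.
\]
In each of the two directions in the plane, half of the $a_f$ equal $\gamma_\parallel$ and half equal $\gamma_\perp$. We have $a_e=\gamma_\parallel$ in one of these directions and $a_e=\gamma_\perp$ in the other. In the third direction, all $a_f$ are equal.
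\end{proof}

\begin{theorem}\label{thm:lower}
Let $t\ge1$ be an integer and $\kappa\ge1$. There are arbitrarily large contact graphs of each of the following kinds, with $d=3$.
\begin{enumerate}
\item[(a)] All $\kappa_e=1$, and every spanning tree has $\lambda_{3(t-1)+1}(L_G,L_T)=K/t$.
\item[(b)] All $\kappa_e=\kappa$, and every spanning tree has $\lambda_{3(t-1)+1}(L_G,L_T)>K/(6t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $t$ rings with side $s$ and ratio $1$. Then $K=4st$, and the $3t$ largest eigenvalues all equal $4s$. For (b), take $3t-2$ rings with side $s$ and ratio $\kappa$. Then $K=4s\kappa(3t-2)$, and at least $3t-2$ eigenvalues equal $2s(1+\kappa)>K/(6t)$.
\end{proof}

Giving the graph in (a) identity weights of order $d$ proves sharpness for every block size. The same examples apply to Theorem~\ref{thm:main}(b). Suppose that $L_G\preceq\Lambda(L_F+C')$ for some forest $F$ and some positive semidefinite $C'$ of rank at most $d(t-1)$. Restricting to the kernel of $C'$ shows that every spanning tree containing $F$ has $\lambda_{d(t-1)+1}\le\Lambda$.

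Finally, we show that Corollary~\ref{cor:cg} has the right order. The choice of right-hand side follows the classical argument for the sharpness of the polynomial bound on conjugate gradient errors \cite{Green}.

\begin{theorem}
Let $0<\epsilon<1$. There are arbitrarily large chains of rings, with friction ratios varying from ring to ring, that have the following property. For every spanning tree $T$, some consistent right-hand side requires more than
\[
 \big(K\ln^2(1/\epsilon)/80\big)^{1/3}
\]
iterations of the conjugate gradient method, preconditioned by $L_T$, to reach relative error $\epsilon$.
\end{theorem}

\begin{proof}
Let $\ell=\ln(1/\epsilon)$, choose an integer $k\ge\ell$, and put
\[
 D=\frac{16k^2}{\ell^2},\qquad \theta_i=4+D\sin^2\frac{i\pi}{2k}\qquad(0\le i\le k).
\]
Take $k+1$ rings of side one with ratios $\theta_i/2-1\ge1$. By Lemma~\ref{lem:rings}, each $\theta_i$ is an eigenvalue for every spanning tree. Moreover,
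\[
 K\le2\sum_i\theta_i\le2(k+1)(4+D)\le80k^3/\ell^2 .
\]
It therefore suffices to show that $k$ iterations are not enough.

By Lagrange interpolation, every polynomial $p$ of degree at most $k$ satisfies $p(0)=\sum_ih_ip(\theta_i)$, where $h_i=\prod_{j\ne i}\theta_j/(\theta_j-\theta_i)$ has sign $(-1)^i$. Apply this to the Chebyshev polynomial $\mathcal T_k(1-2(\theta-4)/D)$, which takes the value $(-1)^i$ at $\theta_i$. Since $1+8/D\le\cosh(\ell/k)$, we obtain
\[
 h:=\sum_i|h_i|=\mathcal T_k(1+8/D)\le\cosh\ell<1/\epsilon .
\]
Let $v_i$ be $L_G$-orthonormal eigenvectors for the $\theta_i$. Choose the right-hand side $L_Gx$, where $x=\sum_i(|h_i|/h)^{1/2}v_i$, so that $x^TL_Gx=1$. After $k$ iterations, the squared error is $\sum_i(|h_i|/h)\,p(\theta_i)^2$ for some $p$ of degree at most $k$ with $p(0)=1$. By the Cauchy--Schwarz inequality, this is at least
\[
 \Big(\sum_i\frac{|h_i|}h|p(\theta_i)|\Big)^2\ge\frac1{h^2}>\epsilon^2 .\qedhere
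\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that $K/t$ is the exact worst-case bound at each index $d(t-1)+1$. The proof uses no estimate of congestion, dilation or stretch. Two of its ingredients have older relatives. Concave-cost flow problems have long been known to admit optima supported on forests \cite{Zang}. Flows modulo one form a torus, and reading a spanning tree from a point of such a torus recalls the decomposition of the Jacobian of a metric graph by break divisors \cite{ABKS}. Here the period controls the number of components, and the second variation of the energy controls the spectrum.

For scalar weights, Lemma~\ref{lem:exist} is a restricted invertibility theorem. Let $\Pi$ be the orthogonal projection of $\R^E$ onto the weighted cut space. Its complement consists of the vectors $z=(\delta_e/\sqrt{w_e})_e$ with $\delta$ a circulation. Inequality \eqref{eq:support} says that $\|z_F\|^2\le(1-t/m)\|z\|^2$ for such vectors, or equivalently that $\Pi_{FF}\succeq(t/m)I$, where $|F|\ge n-t$. The theorem of Spielman and Srivastava \cite{SS} applies to arbitrary projections, but for subsets of this size it gives a bound of order $t^2/(mn)$. At the endpoint $t=1$, the inequality is the one that Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured for all real subspaces, and Nesterenko \cite{Nes} studies series-parallel graphs for which it is an equality. Our focus has been the linear growth in $t$, on which both the coarse correction and the iteration bound rest.

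Our optimality statements concern trees and forests with their original weights, possibly with a low-rank correction. Reweighted subgraphs with additional edges \cite{KMST,JS} form a different class, and the recursive solvers built from such subgraphs are asymptotically faster than any single tree. We have also made no numerical comparison with the MST, which is much cheaper to construct.

Two questions remain open. The running time in Theorem~\ref{thm:alg} is a large polynomial and grows linearly with $W$, so a near-linear construction would be needed for use in simulations. We also do not know whether one spanning tree can satisfy $\lambda_{d(t-1)+1}=O(K/t)$ for all $t$ at once.

\appendix

\section{Solving Systems from Corrected Forests}\label{app:solve}

Assume that all self-loop weights are positive definite, as they are in the cell model. Then $L_F$ is invertible. Eliminating leaves first gives its block $LDL^T$ factorization without fill in $O(d^3n)$ operations \cite[Section~3]{SB}, and each subsequent solve costs $O(d^2n)$. The Woodbury identity gives
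\[
 H^{-1}=L_F^{-1}-L_F^{-1}N\big(A_c+N^TL_F^{-1}N\big)^{-1}N^TL_F^{-1}.
\]
A product with $N$ or $N^T$ takes one pass over the edges. The matrix in parentheses is positive definite of order at most $d(t-1)$, and it can be formed and factored in $O(d^3(tm+t^3))$ operations. Each application of $H^{-1}$ then costs $O(d^2(m+t^2))$.

For a simple graph we may take $t=\lfloor\sqrt m\rfloor$. The preconditioner then has the same order of cost per iteration as a product with $L_G$, and Theorem~\ref{thm:main} bounds the condition number by $2\kappa\sqrt m$.

\end{document}
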